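# An output-sensitive branch-and-bound method for convex optimization with arbitrarily many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
Multiobjective branch-and-bound methods measure the width of an enclosure of the nondominated set by means of local upper bounds, whose number may be exponential in the number $m$ of objectives. We show that this growth can be avoided for convex problems which possess small approximations. Let the objective values lie in $[0,1]^m$, and let $N$ be the least number of attainable points which approximate the problem with additive accuracy $\delta$. Without knowing $N$, our method computes an enclosure of width $O(\delta\log(1/\delta)/\log\log(1/\delta))$ from a number of convex subproblems that is quasi-polynomial in $m$, $N$ and $1/\delta$. For the width $c\delta$ with a fixed noninteger $c>1$, the exponent acquires the factor $\delta^{-1/\lfloor c\rfloor}$. Under the exponential time hypothesis, and already for linear problems, this power of $\delta$ and the order of the logarithmic loss are optimal, and polynomial time is impossible. The method extends to unions of $T$ convex lower bounding sets, as they arise for nonconvex problems, at the price of a factor $T$ in the exponent.

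**Keywords** Multiobjective optimization · Many objectives · Enclosure · Branch-and-bound algorithm · Output-sensitive complexity

## 1 Introduction

In this paper we study how the effort for approximately solving

$$\min\ f(x)\quad\text{s.t.}\quad x\in M \tag{MOP}$$

depends on the number of objectives. The set $M\subseteq\mathbb R^n$ is nonempty and compact, and $f:\mathbb R^n\to\mathbb R^m$ is continuous and scaled such that $f(M)\subseteq[0,1]^m$. Neither $n$ nor $m$ is fixed. Our main interest is in convex problems, and in the convex relaxations by which nonconvex problems are solved.

Eichfelder, Kirst, Meng and Stein [9] enclose the nondominated set of *MOP* between a lower bounding set and the local upper bounds of a finite set $\mathcal F$ of attainable points. Their branch-and-bound method stops when the width of this enclosure is small. They close with the concern that refining the enclosure may require an effort exponential in $m$.

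Such growth can have two causes. First, every good approximation $\mathcal F$ may be exponentially large, and then no method can be fast. Second, a small approximation may exist but be hard to find or to verify. For instance, with the unit vectors $e_j$, the $m/2$ points $e_{2i-1}+e_{2i}$ have at least $2^{m/2}$ local upper bounds, and the discarding tests of [9] may solve one subproblem for each of them. We determine to what extent the second cause can be removed.

The related literature falls into two groups. The first treats $m$ as a constant. It comprises the grid construction of [19], the computation of approximations of nearly minimal size in [6,14,20], where for three or more objectives the tolerance is typically relaxed, and the enclosure methods of [9,10,18]. For general $m$, the available worst-case bounds are exponential in $m$. In particular, $N$ points can have of the order of $N^{\lfloor m/2\rfloor}$ local upper bounds [13]. Certain separable functions can be maximized over these bounds without listing them, but the exponent stays linear in $m$ [4]. We refer to [8] for a recent survey of enclosures and to [2] for output-sensitive complexity in multiobjective optimization.

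The second group allows a variable dimension and builds on the quasi-polynomial dualization algorithm of Fredman and Khachiyan [11]. The closest result is that of Boros et al. [3], who list the minimal integer solutions of a monotone system of linear inequalities in quasi-polynomial time. It requires explicit inequalities in the listed variables, which are not available for the image of a linear program. Moreover, listing all minimal grid points can be wasteful. The set $\{y\ge0\mid\sum_jy_j\ge1\}$ has $\binom{2m-1}{m}$ of them for the mesh size $1/m$, although a single point approximates it with this accuracy. We are not aware of an earlier method whose effort is subexponential in $m$ for all convex problems with small approximations.

The present paper provides such a method. Let $N(\delta)$ be the size of a smallest approximation with additive accuracy $\delta\in(0,1]$. For a convex problem we compute an enclosure of width $O(\delta\log(4/\delta))$ from

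$$\exp\Big(O\big(\log(4/\delta)\,\log^2(2N(\delta))\,\log(2m/\delta)\big)\Big)$$

approximately solved convex subproblems. More generally, we obtain the following trade-off between the width $c\delta$ and the number of subproblems. Here polylog denotes a fixed power of $\log(m+N(\delta)+1/\delta)$. The last column refers to running times for linear problems and assumes the exponential time hypothesis (ETH).

| Factor $c$ | Number of subproblems | Excluded under ETH |
|---|---|---|
| fixed, noninteger, $c>1$ | $\exp(\delta^{-1/\lfloor c\rfloor}\,\mathrm{polylog})$ | any smaller power of $1/\delta$ |
| of order $\log(1/\delta)/\log\log(1/\delta)$ | $\exp(\mathrm{polylog})$ | the same bound for factors of smaller order, and polynomial time |

These are complexity results, and we make no claim about practical performance. For a union of $T$ convex sets the exponents are multiplied by $T$, which under ETH cannot be replaced by a smaller power of $T$.

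The paper is organized as follows. Section 2 recalls enclosures and fixes the model of computation. Section 3 shows that a target which is missed by some margin is already missed by few of the objectives. Section 4 turns this into an algorithm, whose complexity is derived in Sect. 5. Section 6 proves the lower bounds, and Sect. 7 collects some final remarks.

## 2 Preliminaries

Inequalities between vectors are meant componentwise, $e$ is the all ones vector, and $\mathbf 1_C$ is the indicator vector of an index set $C$.

### 2.1 Enclosures and their width

Following [9], compact sets $LB,UB\subseteq\mathbb R^m$ enclose a set if it lies in $(LB+\mathbb R^m_+)\cap(UB-\mathbb R^m_+)$. By [9, Lemma 3.2] the width of this enclosure is

$$w(LB,UB)=\max\{s(y,p)\mid y\in LB,\ p\in UB,\ y\le p\},\qquad s(y,p):=\min_j\,(p_j-y_j).$$

Let $\mathcal F\subseteq[0,1]^m$ be finite and nonempty. We write $\mathrm{lub}(\mathcal F)$ for the local upper bound set, in the box $Z=[-2e,3e]$, of the nondominated elements of $\mathcal F$. We only need the following property of this finite set [13]. A point $z\in\mathrm{int}(Z)$ lies outside $\mathcal F+\mathbb R^m_+$ if and only if $z<p$ holds for some $p\in\mathrm{lub}(\mathcal F)$.

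The width can be expressed without local upper bounds by the nonincreasing function

$$\varphi_{\mathcal F}(y):=\min\{t\mid y+te\in\mathcal F+\mathbb R^m_+\}=\min_{q\in\mathcal F}\max_j\,(q_j-y_j).$$

**Lemma 2.1** *If $LB\subseteq[0,1]^m$ is compact and $\mathcal F\subseteq LB+\mathbb R^m_+$, then $w(LB,\mathrm{lub}(\mathcal F))=\max_{y\in LB}\varphi_{\mathcal F}(y)$.*

*Proof* For $y\in LB$ and $|t|<2$ we have $y+te\in\mathrm{int}(Z)$. Hence $t<\varphi_{\mathcal F}(y)$ is equivalent to $t<\max_{p\in\mathrm{lub}(\mathcal F)}s(y,p)$. Since $|\varphi_{\mathcal F}(y)|\le1$, these two numbers coincide. The constraint $y\le p$ means $s(y,p)\ge0$, so it remains to see that the asserted maximum is nonnegative. For a nondominated $q\in\mathcal F$ and $y\in LB$ with $y\le q$ we indeed have $\varphi_{\mathcal F}(y)\ge\varphi_{\mathcal F}(q)=0$. □

### 2.2 Covers and tests

The following assumption is in force throughout.

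**Assumption 2.2** The set $A\subseteq[0,1]^m$ is the union of nonempty compact sets $A_1,\dots,A_T$ such that each $A_i+\mathbb R^m_+$ is convex. We put $K:=A+\mathbb R^m_+$.

If $M$ and all $f_j$ are convex, we take $A=f(M)$ and $T=1$. For a nonconvex problem, the $A_i$ are the convex or polyhedral partial lower bounding sets of $T$ subboxes from [9, Sects. 5.4 and 5.5], after a common scaling.

**Definition 2.3** A finite set $\mathcal F\subseteq K\cap[0,1]^m$ is a *$\delta$-cover* if for each $y\in K$ some $q\in\mathcal F$ satisfies $q\le y+\delta e$. The least cardinality of a $\delta$-cover is denoted by $N(\delta)$.

Compactness gives $N(\delta)<\infty$ for $\delta>0$. Requiring $\mathcal F\subseteq A$ would not change $N(\delta)$, because every point of $K$ lies above a point of $A$. By Lemma 2.1 the covering condition is equivalent to $w(A,\mathrm{lub}(\mathcal F))\le\delta$.

Our algorithm accesses $A$ only through *tests* of a given accuracy $\eta>0$. A test of $u\in\mathbb R^m$ has one of two outcomes:

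- it *rejects* $u$, which guarantees $u\notin K$;
- it *accepts* $u$ and returns some $y\in A$ with $y\le u+\eta e$.

If both outcomes are correct, either may occur. A test is obtained by solving the $T$ convex problems $\min\{t\mid u+te\in A_i+\mathbb R^m_+\}$ with absolute accuracy $\eta$ in the optimal value. These are the subproblems of the discarding tests in [9].

## 3 Certifying unattainability by few objectives

If $z\notin K$ and $K$ is convex, some weighted sum of the objectives proves this, but it may involve all of them. We show that, after lowering $z$ slightly, the number of objectives needed does not depend on $m$. For integers $a,N\ge1$ and $\eta\in(0,1]$ put

$$\sigma:=a\left(\lfloor T\eta^{-1/a}\ln N\rfloor+1\right). \tag{1}$$

**Theorem 3.1** *Let $\mathcal F$ be a $\delta$-cover with $N$ elements, and let $p\in\mathbb R^m$ satisfy*

$$p+\big((a-1)\delta+\eta\big)e\notin K. \tag{2}$$

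*Then there is a set $J\subseteq\{1,\dots,m\}$ with $|J|\le\sigma$ such that each $q\in\mathcal F$ satisfies $q_j>p_j$ for some $j\in J$.*

*Proof* If some $p_j$ is negative, take $J=\{j\}$. So let $p\ge0$. Put $\kappa:=\eta^{-1/a}$ and $h_t:=\eta\kappa^t$, so that $h_0=\eta$ and $h_a=1$. For $t=1,\dots,a$ and an index set $J$ define $p^t:=p+(a-t)\delta e$ and

$$G_t(J):=\{q\in\mathcal F\mid q\le p^t+h_te,\ \ q_j\le p^t_j\text{ for all }j\in J\}.$$

We construct sets $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_a$ with $G_t(J_t)=\emptyset$ for $t\ge1$.

Suppose that $J_{t-1}$ has been found, and that $G:=G_t(J)$ is nonempty for some $J\supseteq J_{t-1}$. We claim that there is an index $j$ such that more than $|G|/(\kappa T)$ points $q\in G$ satisfy $q_j>p^t_j$.

Choose $G'\subseteq G$ with $|G'|\ge|G|/T$ inside a single set $A_i+\mathbb R^m_+$. By convexity the barycenter $y$ of $G'$ lies in $K$. Assume that the claim fails. Then in each coordinate at most a fraction $1/\kappa$ of the points in $G'$ exceed $p^t$, each by at most $h_t$. This yields

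$$y\le p^t+h_{t-1}e,\qquad y_j\le p^t_j\quad\text{for all }j\in J. \tag{3}$$

For $t=1$ the first inequality contradicts (2). For $t>1$ choose $q\in\mathcal F$ with $q\le y+\delta e$. In view of (3) and $p^t+\delta e=p^{t-1}$, this point lies in $G_{t-1}(J)\subseteq G_{t-1}(J_{t-1})=\emptyset$, which is again a contradiction. The claim follows.

Starting from $J=J_{t-1}$, we add an index provided by the claim as long as $G_t(J)$ is nonempty. After $\nu$ additions at most $N\exp(-\nu/(\kappa T))$ points remain. Hence at most $\lfloor\kappa T\ln N\rfloor+1$ additions produce $J_t$, and $|J_a|\le\sigma$ holds.

Finally, we have $p^a=p$, and every $q\in\mathcal F$ satisfies $q\le e\le p+h_ae$. Thus $G_a(J_a)=\emptyset$ is the assertion for $J=J_a$. □

For $a=T=1$ this is the greedy covering argument [17], and the statement is akin to the sparse strategies of [1,16]. It then needs of the order of $\eta^{-1}\ln N$ indices, which is too many for our purpose. The additional idea is to round the barycenter back to $\mathcal F$. Each rounding costs $\delta$, and in return the range from $\eta$ to $1$ can be crossed in $a$ stages.

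Theorem 3.1 has the following consequence of Helly type.

**Corollary 3.2** *Let $\sigma$ be given by (1) with $N=N(\delta)$, and let $z\in\mathbb R^m$. Suppose that for each $J$ with $|J|\le\sigma$ some $y\in K$ satisfies $y_j\le z_j$ for all $j\in J$. Then $z+(a\delta+\eta)e\in K$.*

*Proof* Otherwise Theorem 3.1 applies to $p=z+\delta e$ and a smallest $\delta$-cover $\mathcal F$. Take the point $y$ belonging to the resulting set $J$. Some $q\in\mathcal F$ satisfies $q\le y+\delta e$, and hence $q_j\le p_j$ for all $j\in J$, a contradiction. □

## 4 Shaving in the image space and conceptual algorithm

Our method branches on boxes $[\ell,u]$ in the image space. A box is discarded if $u$ is rejected. It needs no further refinement once a point of $A$ below $\ell+\varepsilon e$ is known. In all other cases the method tries to shave off a slice of thickness $\eta$ along a lower facet. This slice is $[\ell,u^j]$, where $u^j$ arises from $u$ by replacing $u_j$ with $\ell_j+\eta$. It is removed only if the same procedure can finish it with a smaller recursion depth.

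Shaving is known from interval constraint programming [15]. The recursion on the depth follows the decision tree algorithm of Ehrenfeucht and Haussler [7], and our analysis uses a frequently occurring index as in [11].

---

**Algorithm 1** Branch-and-bound by recursive shaving

**Input:** Tolerance $\varepsilon>0$ and test accuracy $\eta\in(0,1]$ with $4\eta<\varepsilon$.

Call Shave$(0,e,r)$ for $r=0,1,2,\dots$ until a call returns a set $LB$.

**Output:** $LB$ and $\mathcal F_{out}:=\{y(\ell)\mid\ell\in LB\}$.

**Procedure** Shave$(\ell,u,r)$, with arguments passed by value:

1. If the test rejects $u$, return $\emptyset$. Otherwise put $L\leftarrow\emptyset$.
2. Test $\ell+(\varepsilon-\eta)e$. If it is accepted, store the returned point as $y(\ell)$ and return $L\cup\{\ell\}$.
3. If $r=0$, return FAIL.
4. For the indices $j$ with $\ell_j+\eta<u_j$, call Shave$(\ell,u^j,r-1)$ until one call returns a set $L'$. If none does, return FAIL.
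5. With the successful index $j$, put $L\leftarrow L\cup L'$ and $\ell_j\leftarrow\ell_j+\eta$. Go to line 2.

---

Let $U$ denote the set of all points rejected in the course of the algorithm. Since $K=K+\mathbb R^m_+$, the set $U-\mathbb R^m_+$ is disjoint from $K$. Moreover, all boxes that occur satisfy $0\le\ell<u\le e$.

**Lemma 4.1** *A call of* Shave$(\ell,u,r)$ *uses at most $(5m^2/\eta)^{r+1}$ tests. If it returns a set $L$, then*

$$[\ell,u]\subseteq(L+\mathbb R^m_+)\cup(U-\mathbb R^m_+), \tag{4}$$

*and each $\ell'\in L$ satisfies $y(\ell')\in A$ and $y(\ell')\le\ell'+\varepsilon e$.*

*Proof* Line 5 is executed at most $B:=m/\eta\ge1$ times in one call. Thus the largest number $Q(r)$ of tests at depth $r$ satisfies $Q(0)\le2$ and

$$Q(r)\le B+2+m(B+1)Q(r-1)\le5mB\,Q(r-1).$$

This gives the first assertion.

We show (4) by induction on $r$. It is clear if the call ends in line 1. Otherwise the initial box is the union of the removed slices and the final box. The slices are covered by the induction hypothesis, and the lower corner of the final box is added to $L$. The last assertion follows from the definition of a test. □

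The next lemma bounds the required depth. The cover $\mathcal F$ appears only in the analysis.

**Lemma 4.2** *Let $a\ge1$ be an integer with $a\delta+4\eta\le\varepsilon$, let $\mathcal F$ be a $\delta$-cover with $N$ elements, and let $\sigma$ be given by (1). Then* Shave$(0,e,r)$ *does not fail if $r>\sigma\ln N$.*

*Proof* Put $G(u):=\{q\in\mathcal F\mid q\le u+(\delta+\eta)e\}$. We show by induction on $r$ that Shave$(\ell,u,r)$ does not fail if

$$|G(u)|<\exp(r/\sigma). \tag{5}$$

If $u$ is rejected, nothing has to be shown. Otherwise $u+\eta e\in K$ holds, so that $G(u)$ is nonempty and (5) forces $r\ge1$. It suffices to show that every execution of line 4 succeeds.

Whenever line 4 is reached, the current corner $\ell$ satisfies $\ell+(\varepsilon-\eta)e\notin K$, and hence $\ell+(a\delta+3\eta)e\notin K$. This is condition (2) for $p:=\ell+(\delta+2\eta)e$. By Theorem 3.1 and the pigeonhole principle there is an index $j$ such that at least $|G(u)|/\sigma$ points $q\in G(u)$ satisfy

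$$q_j>\ell_j+\delta+2\eta. \tag{6}$$

Such a point also satisfies $q_j\le u_j+\delta+\eta$. This gives $\ell_j+\eta<u_j$, so that $j$ is admissible in line 4. None of the points with (6) lies in $G(u^j)\subseteq G(u)$, and therefore

$$|G(u^j)|\le(1-1/\sigma)|G(u)|<\exp((r-1)/\sigma).$$

By the induction hypothesis the call for $j$ succeeds, unless an earlier index has already succeeded. □

## 5 Complexity

### 5.1 Computing an enclosure

We can now state the main result. Algorithm 1 knows neither $a$ nor $\delta$, so the bound holds for all admissible choices at once.

**Theorem 5.1** *Let Assumption 2.2 hold, and let the integer $a\ge1$ and $\delta>0$ satisfy $a\delta+4\eta\le\varepsilon$. With $N=N(\delta)$ and $\sigma$ from (1) put*

$$\Lambda:=(\sigma\ln N+3)\ln(5m^2/\eta)=O\big(a\,T\,\eta^{-1/a}\ln^2(2N)\ln(2m/\eta)\big).$$

*Then Algorithm 1 stops after at most $\exp(\Lambda)$ tests, and the following assertions hold.*

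*(a) We have $A\subseteq LB+\mathbb R^m_+$, $\mathcal F_{out}\subseteq A$ and $w(LB,\mathrm{lub}(\mathcal F_{out}))\le\varepsilon$. In particular, $\mathcal F_{out}$ is an $\varepsilon$-cover.*

*(b) The sets $LB$ and $UB:=\big(U\cup\{e-e_1,\dots,e-e_m\}\big)+\varepsilon e$ enclose the nondominated points of $A$ and satisfy $w(LB,UB)<2\varepsilon$. Together they have at most $\exp(\Lambda)+m$ elements.*

*(c) Without further tests one can select $\mathcal F'\subseteq\mathcal F_{out}$ with $|\mathcal F'|\le\Lambda N+1$ and $w(LB,\mathrm{lub}(\mathcal F'))\le3\varepsilon$.*

*The number of arithmetic operations outside the tests is polynomial in $\exp(\Lambda)$.*

*Proof* By Lemma 4.2 the algorithm stops at a depth $r\le\sigma\ln N+1$. With $D:=5m^2/\eta$, Lemma 4.1 bounds the total number of tests by $2D^{r+1}\le D^{r+2}\le\exp(\Lambda)$. Each element of $LB$ stems from an accepted test and each element of $U$ from a rejected one, so $|LB|+|U|\le\exp(\Lambda)$.

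(a) The set $U-\mathbb R^m_+$ misses $K$, so (4) yields $K\cap[0,1]^m\subseteq LB+\mathbb R^m_+$. Lemma 4.1 gives $\varphi_{\mathcal F_{out}}(\ell)\le\varepsilon$ for all $\ell\in LB$, and Lemma 2.1 applies.

(b) Let $y$ be a nondominated point of $A$, and let $t>\varepsilon$. No $\ell\in LB$ satisfies $\ell\le y-te$, since this would give $y(\ell)<y$. If $y-te\ge0$, then (4) implies $y-te\in U-\mathbb R^m_+$. Otherwise $y-te\le e-e_j$ holds for some $j$. As $UB$ is finite, letting $t$ decrease to $\varepsilon$ shows $y\in UB-\mathbb R^m_+$.

For $\ell\in LB$ and $u\in U$ we have $\ell+\varepsilon e\in K$ and $u\notin K$. Hence $u_j<\ell_j+\varepsilon$ holds for some $j$, and $s(\ell,u+\varepsilon e)<2\varepsilon$ follows. For $u=e-e_j$ we even have $s(\ell,u+\varepsilon e)\le\varepsilon$.

(c) For $q\in\mathcal F_{out}$ put $L_q:=\{\ell\in LB\mid q\le\ell+3\varepsilon e\}$. For each point $q^*$ of a smallest $\delta$-cover choose some $q\in\mathcal F_{out}$ with $q\le q^*+\varepsilon e$. Every $\ell\in LB$ satisfies $\ell+\varepsilon e\in K$, so that $q^*\le\ell+(\varepsilon+\delta)e$ holds for some $q^*$. Since $\delta\le\varepsilon$, the at most $N$ chosen sets $L_q$ cover $LB$.

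We now apply greedy selection, as in [14,20]. Each step covers at least a fraction $1/N$ of the remaining points of $LB$. Hence at most $N\ln|LB|+1$ steps are needed, and Lemma 2.1 gives the asserted width.

Both this selection and the bookkeeping in Algorithm 1 are polynomial in $m$ and the number of tests. □

For a convex *MOP*, part (a) is the termination criterion of [9, Theorem 3.4] for any tolerance above $\varepsilon$. It is certified by the pairs $(\ell,y(\ell))$, so that $\mathrm{lub}(\mathcal F_{out})$ is never formed.

**Corollary 5.2** *Let Assumption 2.2 hold, let $\delta\in(0,1]$, and put $R:=T\ln^2(2N(\delta))\ln(2m/\delta)$. Then Algorithm 1 attains $\varepsilon=c\delta$ with*

*(a) $\exp(O(\delta^{-1/\lfloor c\rfloor}R))$ tests for each fixed noninteger $c>1$, with a constant depending on $c$;*

*(b) $\exp(O(\ln^2(4/\delta)\,R))$ tests for $c=1+\lceil\ln(4/\delta)/\ln\ln(4/\delta)\rceil$;*

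*(c) $\exp(O(\ln(4/\delta)\,R))$ tests for $c=1+\lceil\log_2(4/\delta)\rceil$.*

*Proof* In (a) choose $a=\lfloor c\rfloor$ and $\eta=(c-a)\delta/4$. In (b) and (c) choose $a=c-1$ and $\eta=\delta/4$, which gives $\eta^{-1/a}\le\ln(4/\delta)$ and $\eta^{-1/a}\le2$, respectively. □

For example, suppose that the nondominated set of a convex problem can be covered by $(C/\delta)^d$ cubes of edge length $\delta$, with constants $C$ and $d$. Choosing one nondominated point from each cube that contains one gives a $\delta$-cover. The number of tests in (b) and (c) is then quasi-polynomial in $m/\delta$, although the method has no information about this structure.

### 5.2 Nonconvex problems

In the method of [9] the provisional nondominated set $\mathcal F$ lies above the union $A$ of the current partial lower bounding sets [9, Lemma 6.2]. The criterion of [9, Proposition 6.3] asks whether $w(A,\mathrm{lub}(\mathcal F))$ is small. This can be checked approximately without local upper bounds.

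**Corollary 5.3** *Let Assumption 2.2 hold, and let $\mathcal F\subseteq K\cap[0,1]^m$ be finite and nonempty. Within each bound of Corollary 5.2, with $|\mathcal F|$ in place of $N(\delta)$, one can establish one of the inequalities*

$$w(A,\mathrm{lub}(\mathcal F))>\delta\qquad\text{or}\qquad w(A,\mathrm{lub}(\mathcal F))\le(c+1)\delta.$$

*Proof* Choose $a$ and $\eta$ as in Corollary 5.2, compute $\sigma$ for $N=|\mathcal F|$, and call Shave$(0,e,\lfloor\sigma\ln N\rfloor+1)$. If the call fails, then $\mathcal F$ is not a $\delta$-cover by Lemma 4.2. The same is true if it returns $LB$ and some $\ell\in LB$ satisfies $\varphi_{\mathcal F}(y(\ell))>\delta$. In the remaining case $\varphi_{\mathcal F}\le(c+1)\delta$ holds on $LB$, and hence on $A\subseteq LB+\mathbb R^m_+$. □

Algorithm 1 also produces enclosures for a nonconvex *MOP*. Suppose that $f(M)\subseteq K$ and that each $y\in A$ comes with some $x\in M$ satisfying $f(x)\le y+\gamma e$. This is the case for convex constraints and convex underestimators of the objectives with error at most $\gamma$ on each subbox. Replacing each $y(\ell)$ by the corresponding $f(x)$ yields attainable points and a width of at most $\varepsilon+\gamma$.

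For large $T$ one may instead run the algorithm on each $A_i$ separately and unite the outputs. The number of tests is then a sum of $T$ terms without the factor $T$ in their exponents. These terms depend on the cover sizes of the individual sets $A_i$, which may be much larger than $N(\delta)$.

## 6 Lower bounding the complexity

In this section each $A_i$ is a linear image of a polytope, both given by rational data, and $b$ is the length of the input. For $T=1$ this is a multiobjective linear program. A test consists of linear programs, so that Corollary 5.2 also bounds the running time, up to a factor polynomial in $b$.

We use two consequences of the exponential time hypothesis for deterministic algorithms:

- Satisfiability of 3-CNF formulas with $k$ clauses cannot be decided in time $2^{o(k)}$ [12].
- Let the vertex set $V$ of a graph be partitioned into $V_1,\dots,V_k$. The existence of a clique meeting every $V_i$ cannot be decided in time $h(k)|V|^{O(1)}$ for any computable function $h$ [5, Chapters 13 and 14].

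Our construction mirrors the stages in the proof of Theorem 3.1. Let $\Phi$ be a 3-CNF formula with $k$ clauses, let $a\ge1$ be an integer, and let $\rho\in(0,1)$ be rational. Put

$$\bar c:=(1-\rho)(a+1),\qquad\mu:=\frac{\rho}{4(a+1)^2},\qquad H_t:=\frac\mu2\Big(\frac\mu k\Big)^{a-t}\quad(t=0,\dots,a),$$

$$\delta:=\frac{H_0}{a+2},\qquad\tau:=\frac{\delta}{1+\rho/4}. \tag{7}$$

There is one objective with index $0$, and there is one for each of the two literals $l,\neg l$ of every variable. Clauses $C$ are regarded as sets of literals. Define

$$P:=\{z\ge0\mid z_l+z_{\neg l}=1\text{ for all }l\},\qquad v:=((a+1)\tau,0),\qquad v^{t,C}:=((a+1-t)\tau,H_t\mathbf 1_C),$$

and, with $C$ ranging over all clauses,

$$A:=\mathrm{conv}\big(\{v\}\cup\{v^{t,C}\mid1\le t\le a\}\cup(\{0\}\times P)\big),$$

$$\mathcal F:=\{((a+2)\tau,0)\}\cup\{v^{t,C}\mid0\le t\le a\}.$$

The points of $A$ are those of the form

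$$y=\alpha_0v+\sum_{t=1}^a\sum_C\alpha_{t,C}\,v^{t,C}+\alpha_{a+1}(0,z),\qquad z\in P, \tag{8}$$

with nonnegative weights summing to one. With $\alpha_{a+1}z$ as a new variable, this is a linear description of size polynomial in $a$, $k$ and the encoding length of $\rho$. Both $A$ and $\mathcal F$ lie in the unit cube. Each point of $\mathcal F$ lies in $A$ or above $v$, and thus in $K$.

**Lemma 6.1**

*(a) If $\Phi$ is unsatisfiable, then $\mathcal F$ is a $\delta$-cover. In particular, $N(\delta)\le(a+1)k+1$.*

*(b) If $\Phi$ is satisfiable, then $w(A,\mathrm{lub}(\mathcal F))>(\bar c+1)\delta$. Moreover, every $\bar c\delta$-cover contains a point $q$ such that the literals $l$ with $q_l\le\bar c\delta$ form a satisfying assignment.*

*Proof* (a) Let $y$ be as in (8), and put $\alpha_t:=\sum_C\alpha_{t,C}$ for $1\le t\le a$. As $\mu\le1/(a+2)$, there is a largest $t\in\{0,\dots,a+1\}$ with $\alpha_t\ge\mu$. The weights with larger indices sum to at most $(a+1)\mu$, so that

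$$y_0\ge(a+1-t)\tau\,(1-(a+1)\mu)\ge(a+1-t)\tau-\tau\rho/4.$$

By (7) this gives $y_0+\delta\ge(a+2-t)\tau$. We distinguish three cases.

For $t=0$ we obtain $((a+2)\tau,0)\le y+\delta e$.

For $1\le t\le a$ some clause satisfies $\alpha_{t,C}\ge\mu/k$. The literal part of $y$ is then at least $(\mu/k)H_t\mathbf 1_C=H_{t-1}\mathbf 1_C$, which gives $v^{t-1,C}\le y+\delta e$.

For $t=a+1$ choose for each variable one literal with $z_l\ge1/2$ and declare it false. This assignment violates some clause $C$, so that $z\ge\frac12\mathbf 1_C$. The literal part of $y$ is therefore at least $H_a\mathbf 1_C$, which gives $v^{a,C}\le y+\delta e$.

(b) Fix a satisfying assignment. Let $y^*\in\{0\}\times P$ have the entry $0$ at true literals and $1$ at false ones. Each clause contains a true literal, so each $v^{t,C}$ exceeds $y^*$ in some entry by at least $H_0=(a+2)\delta$. It follows that

$$\varphi_{\mathcal F}(y^*)\ge(a+2)\tau\ge(a+2)(1-\rho/4)\delta>(a+2-\rho(a+1))\delta=(\bar c+1)\delta,$$

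which is the first assertion.

A $\bar c\delta$-cover contains some $q\le y^*+\bar c\delta e$, and below $q$ lies a point $y$ of the form (8). For each clause $C$, the entry of $y$ at a true literal of $C$ shows $H_1\sum_t\alpha_{t,C}\le\bar c\delta\le H_0$. Summing over the clauses yields

$$\sum_{t,C}\alpha_{t,C}\le kH_0/H_1=\mu.$$

The entry with index $0$ gives $\alpha_0(a+1)\tau\le\bar c\delta$, that is,

$$\alpha_0\le(1-\rho)(1+\rho/4)\le1-3\rho/4.$$

Consequently $\alpha_{a+1}\ge3\rho/4-\mu\ge\rho/2$. Since $\bar c\delta\le H_0<\rho/4$, each false literal $l$ satisfies

$$q_l\ge y_l\ge\alpha_{a+1}-y_{\neg l}\ge\rho/2-\bar c\delta>\bar c\delta.$$

Each true literal satisfies $q_l\le\bar c\delta$ by the choice of $q$. □

In the next theorem, polylog stands for $O(\log^d(b+N(\delta)+1/\delta))$ with an arbitrary constant $d\ge1$.

**Theorem 6.2** *Assume the exponential time hypothesis. In none of the following cases is there a deterministic algorithm which always computes a $c\delta$-cover within the stated time.*

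*(a) $T=1$, $c\ge1$ is fixed, and the time is $\exp(\delta^{-\beta}\,\mathrm{polylog})$ with $0\le\beta<1/\lfloor c\rfloor$.*

*(b) $T=1$, $c=c(\delta)=o(\log(1/\delta)/\log\log(1/\delta))$, and the time is $\exp(\mathrm{polylog})$.*

*(c) $T=1$, $c=c(\delta)=o(1/\delta)$ is computable, and the time is polynomial in $b$, $N(\delta)$ and $1/\delta$.*

*(d) $c$ and $\delta$ are fixed with $c\delta<1/2$, and the time is $\exp(T^\beta\,\mathrm{polylog})$ with $0\le\beta<1$.*

*Proof* An algorithm for $c\delta$-covers with $c\le\bar c$ decides satisfiability as follows. Run it on the above instance for the time which its bound allows if $N(\delta)\le(a+1)k+1$. If it does not stop, then $\Phi$ is satisfiable by Lemma 6.1(a). If it stops, then by Lemma 6.1(b) the formula is satisfiable exactly if one of the output points encodes a satisfying assignment.

(a) Put $a=\lfloor c\rfloor$ and fix $\rho$ with $c\le\bar c$. Then (7) gives $1/\delta=\Theta(k^a)$. The above procedure takes time $\exp(O(k^{a\beta}\log^dk))=2^{o(k)}$.

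(b) Put $\rho=1/2$ and $a=\lceil k^{1/(2d)}\rceil$. Then $\log(1/\delta)=\Theta(a\log k)$ and $\log\log(1/\delta)=\Theta(\log k)$. Hence $c(\delta)=o(a)$, and $c(\delta)\le\bar c$ holds for large $k$. The procedure takes time $\exp(O((a\log k)^d))=2^{o(k)}$.

(c) Consider a graph with nonempty vertex classes $V_1,\dots,V_k$. Let $P'$ consist of all $y\in[0,1]^V$ with $y_u+y_{u'}\ge1$ for all nonadjacent vertices $u,u'$ from different classes. Put

$$A:=\mathrm{conv}(P'\cup\{\mathbf 1_{V_1},\dots,\mathbf 1_{V_k}\}),\qquad g(y):=\sum_{i=1}^k\min_{u\in V_i}y_u.$$

Choose $\delta$, depending only on $k$, such that $1/\delta$ is an integer and $c(\delta)\delta<1/k$.

Suppose that no clique meets all classes. For $y\in P'$ choose a minimizing vertex in each class. Two of them are nonadjacent, so that $g(y)\ge1$. As $g$ is concave and nondecreasing, $g\ge1$ holds on $K$. Conversely, each $y\ge0$ with $g(y)\ge1$ lies above a convex combination of the vectors $\mathbf 1_{V_i}$, and thus in $K$. Rounding the $k$ minima of a point in $A$ up to multiples of $\delta$ now shows $N(\delta)\le(1+1/\delta)^k$.

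If such a clique exists, then $P'$ contains the vector with entries $0$ on the clique and $1$ elsewhere. Every $c\delta$-cover then contains a point with $g<1$. Running the algorithm with the time limit for $N(\delta)\le(1+1/\delta)^k$ therefore decides the clique problem in time $h(k)|V|^{O(1)}$.

(d) Omit the objective with index $0$, and let $A$ be the union of $P$ and the $k$ singletons $\{\frac12\mathbf 1_C\}$, so that $T=k+1$. If $\Phi$ is unsatisfiable, each $z\in P$ lies above one of the singletons, as in the proof of Lemma 6.1(a). Thus $N(\delta)\le k$.

If $\Phi$ has a satisfying assignment, then every $c\delta$-cover contains a point $q$ whose entries at the true literals are below $1/2$. This point lies above none of the singletons, and hence above a point of $P$. Its entries at the false literals therefore exceed $1/2$, so that $q$ encodes the assignment. The time limit argument again decides satisfiability in time $2^{o(k)}$. □

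Lemma 6.1 also applies directly to the task in Corollary 5.3. With the parameters from the proofs of (a) and (b), it shows that these two lower bounds hold for that task as well, with $|\mathcal F|$ in place of $N(\delta)$.

## 7 Final remarks

For convex problems, the concern raised in [9] thus has a precise answer. Up to a logarithmic loss in accuracy, an effort exponential in $m$ is not needed as long as a small approximation exists. If $N(\delta)$ is itself exponential in $m$, our bound gives no improvement over a grid. Note also that the effort is measured against $N(\delta)$, which can be much larger than $N(c\delta)$. Under ETH, Theorem 6.2 shows that such a gap in the accuracies cannot be avoided.

For nonconvex problems our conclusion is weaker. The bound in terms of $N(\delta)$ is quasi-polynomial only if the number of convex pieces is polylogarithmic, and Theorem 6.2(d) shows that under ETH this restriction is inherent.

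Several questions remain open. We have not determined the optimal powers of the logarithms in Corollary 5.2. For integers $c\ge2$ our results only place the optimal power of $1/\delta$ between $1/c$ and $1/(c-1)$. Finally, Algorithm 1 stops at the first recursion depth that succeeds, which may be far below the bound of Lemma 4.2. Whether small depths suffice for problems from applications requires a numerical study.

## References

1. Althöfer, I.: On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. **199**, 339–355 (1994)
2. Bökler, F., Ehrgott, M., Morris, C., Mutzel, P.: Output-sensitive complexity of multiobjective combinatorial optimization. J. Multi-Criteria Decis. Anal. **24**, 25–36 (2017)
3. Boros, E., Elbassioni, K., Gurvich, V., Khachiyan, L., Makino, K.: Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities. SIAM J. Comput. **31**, 1624–1643 (2002)
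4. Chan, T.M.: Faster algorithms for largest empty rectangles and boxes. arXiv:2103.08043 (2021)
5. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer, Cham (2015)
6. Diakonikolas, I., Yannakakis, M.: Small approximate Pareto sets for biobjective shortest paths and other problems. SIAM J. Comput. **39**, 1340–1371 (2009)
7. Ehrenfeucht, A., Haussler, D.: Learning decision trees from random examples. Inf. Comput. **82**, 231–246 (1989)
8. Eichfelder, G., Hoff, D.: Enclosures and local lower and upper bound sets in multiobjective optimization. arXiv:2612.37315 (2026)
9. Eichfelder, G., Kirst, P., Meng, L., Stein, O.: A general branch-and-bound framework for continuous global multiobjective optimization. J. Glob. Optim. **80**, 195–227 (2021)
10. Eichfelder, G., Warnow, L.: An approximation algorithm for multi-objective optimization problems using a box-coverage. J. Glob. Optim. **83**, 329–357 (2022)
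11. Fredman, M.L., Khachiyan, L.: On the complexity of dualization of monotone disjunctive normal forms. J. Algorithms **21**, 618–628 (1996)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
13. Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. Eur. J. Oper. Res. **245**, 767–778 (2015)
14. Koltun, V., Papadimitriou, C.H.: Approximately dominating representatives. Theor. Comput. Sci. **371**, 148–154 (2007)
15. Lhomme, O.: Consistency techniques for numeric CSPs. In: Proceedings of the 13th International Joint Conference on Artificial Intelligence, pp. 232–238 (1993)
16. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: Proceedings of the 26th ACM Symposium on Theory of Computing, pp. 734–740 (1994)
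17. Lovász, L.: On the ratio of optimal integral and fractional covers. Discrete Math. **13**, 383–390 (1975)
18. Niebling, J., Eichfelder, G.: A branch-and-bound-based algorithm for nonconvex multiobjective optimization. SIAM J. Optim. **29**, 794–821 (2019)
19. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92 (2000)
20. Vassilvitskii, S., Yannakakis, M.: Efficiently computing succinct trade-off curves. Theor. Comput. Sci. **348**, 334–356 (2005)
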